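# A Square-Root Law for Experimental Selection Correction When the Valid Secondary Outcomes Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimental selection correction (ESC) removes bias from an observational study by measuring secondary outcomes in an experiment. Existing designs require the researcher to know which outcomes account for selection. We determine the cost of not knowing. Suppose that an unknown set of at most $s$ among $K$ secondary outcomes accounts for selection, and that the experiment can afford $b$ measurements. For $s\ge2$, every design and estimator, however adaptive, has worst-case mean squared error at least of order
$$\min\Big\{1,\ \sqrt{\frac sb},\ \frac sb\sqrt{K\log(1+K/s^2)}\Big\}.$$
Given the observational distribution, a nonadaptive design attains this rate without smoothness or parametric assumptions. It does so for every $b$ if $s\le K^{1/2-\gamma}$ for a fixed $\gamma>0$ or if $s\ge\sqrt K$, and for every $s$ if $b$ is large. Not knowing a small valid set therefore multiplies the required budget by about $\sqrt K$ rather than $K$, and a budget of order $s/\eta^4$ gives accuracy $\eta$ whatever $K$ is. With finite-dimensional selection models, an observational sample only logarithmically larger than the budget suffices. In contrast, a design that uses a vanishing pilot to select one set of outcomes is no better, in the worst case, than measuring everything.

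## 1 Introduction

Administrative databases often record a treatment, a long-run primary outcome and many secondary outcomes, but the treatment is not randomized. ESC (Athey et al., 2025) corrects the resulting bias with an experiment that records only secondary outcomes. The correction works if the measured outcomes satisfy latent unconfoundedness, in which case we call them *valid*. Since measurements are costly, the experimenter must decide which to take.

**Example 1 (Which assessments to administer).** A school district holds records on class size, graduation and hundreds of assessments. Placement in small classes may depend on a few traits, each captured by some assessment, but nobody knows which. An experiment that administers every assessment can afford few students. One that administers a few may miss the relevant traits.

Anonymous (2026) formulates the choice of secondary outcomes as a budgeted design problem and learns the most efficient set from a small pilot. Every candidate set is assumed valid, and the paper lists this among its limitations. In Example 1, the only set known to be valid is the set of all $K$ outcomes. Measuring it gives mean squared error of order $K/b$, whereas an oracle who knows the $s$ relevant outcomes obtains $s/b$. We find the best achievable error between these two. There are three contributions.

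*First*, we give a design, AnchoredESC, that never needs to identify a valid set. For fixed $s\ge 2$, the budgets needed for root mean squared error $\eta$ have the following orders.

| Design | Budget |
|---|---|
| Oracle that knows the valid set | $\eta^{-2}$ |
| Measure all outcomes | $K\eta^{-2}$ |
| AnchoredESC | $\min\{\sqrt{K\log K}\,\eta^{-2},\ \eta^{-4}\}$ |

*Second*, we prove a matching lower bound over all sequential designs, including those that choose each measurement after seeing all earlier ones. At large budgets, one can beat measuring everything by more than a constant factor exactly when $s=o(\sqrt K)$.

*Third*, we extend the upper bound to finite observational samples without modeling the primary outcome. We also show that the gain disappears under a vanishing pilot or a natural weakening of our validity assumption.

**Notation.** Let $[K]=\{1,\dots,K\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and TV and KL denote total variation distance and Kullback–Leibler divergence. Constants $c>0$ are absolute, and constants $C$ depend only on the overlap bound $\epsilon$ below. Both may change from line to line.

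## 2 Related work

**Designing experiments that complement observational data.** Chen & Ritzwoller (2023) derive efficiency bounds for ESC with given secondary outcomes. Anonymous (2026) minimizes such a bound over valid sets and assignment rules. Kawato (2026) optimizes recruitment and assignment for long-term effects. Epanomeritakis & Viviano (2025) choose experiments by trading variance against observational bias of unknown size. To our knowledge, no earlier work gives the minimax measurement cost when the valid set is unknown.

**Costly and unknown adjustment sets.** Smucler & Rotnitzky (2022) find minimum-cost adjustment sets in a known graph. Gan et al. (2021) pay to reveal a specified confounder. Choo et al. (2024) search for small adjustment sets using fully observed records. Charging for each observed coordinate follows work on partially observed attributes (Cesa-Bianchi et al., 2011).

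**Techniques.** We choose outcomes by an energy-increment argument, as in weak regularity lemmas (Frieze & Kannan, 1999; Trevisan et al., 2009). Kim et al. (2022) use a related principle to build predictors that transfer to unknown populations. Combining a cheap large sample with an expensive small one goes back to Neyman (1938). We use median-of-means estimates (see Lugosi & Mendelson, 2019) and the min–max aggregation of Juditsky & Nemirovski (2018), which builds on Cai & Low (2004). The factor $\log(1+K/s^2)$ also governs the estimation of sparse Gaussian sums (Collier et al., 2017). The lower bound uses parity secret sharing (Benaloh & Leichter, 1990), a standard random expander, and a truncation in the spirit of Simchowitz et al. (2017).

## 3 The minimax problem

### 3.1 Problem setup

A unit from the population $P$ has covariates $X$, a self-selected treatment $W\in\{0,1\}$, potential secondary outcomes $S(w)\in\mathbb R^K$ and potential primary outcomes $Y(w)\in[-1,1]$. The observational distribution $P_O$ is the law of $(X,W,S,Y)$, where $S=S(W)$ and $Y=Y(W)$. The target is $\tau=\tau_1-\tau_0$, where $\tau_w=\mathbb EY(w)$.

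A set $A\subseteq[K]$ is *valid* if $W\perp\!\!\!\perp Y(w)\mid S_A(w),X$ for $w=0,1$. Fix $\epsilon\in(0,1/3]$.

**Assumption 1 (Unknown core).**
(i) $\rho_w:=\mathbb P\{W=w\mid S(w),X\}\ge\epsilon$ for $w=0,1$.
(ii) There is a set $A^\circ$ with $|A^\circ|\le s$ such that every $A\supseteq A^\circ$ is valid.

Anonymous (2026) suggests forming candidate sets by adding outcomes to a trusted core. Part (ii) keeps this structure but leaves the core unknown. It holds whenever $W\perp\!\!\!\perp(Y(w),S(w))\mid S_{A^\circ}(w),X$, as in that paper's simulation. The secondary outcomes may be continuous and arbitrarily dependent, and $Y$ may depend on all of them.

### 3.2 Experimental budget

The experimenter recruits independent units from $P$, sees $X$ and assigns a treatment $w$. Each coordinate of $S(w)$ can then be measured at cost one. The primary outcome and the self-selected treatment are never seen.

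A *design* is any randomized rule that chooses each action from everything seen so far and makes at most $b$ measurements, for an integer $b\ge1$. It may measure different outcomes on different units and return to earlier units. A different experimental covariate distribution with a known bounded density ratio reduces to this setting by rejection sampling on $X$.

### 3.3 The design objective

Define
$$\mathcal R(K,s,b)=\inf_{\text{design},\ \hat\tau}\ \sup_P\ \mathbb E(\hat\tau-\tau)^2,$$
where $P$ ranges over populations satisfying Assumption 1. The design and the estimator may depend on $P_O$. This isolates the experimental cost, and a lower bound on $\mathcal R$ applies to every observational sample size. Sections 4.3 and 5.2 treat an unknown $P_O$.

## 4 AnchoredESC

### 4.1 Choosing an anchor from the observational data

For a function $\phi$ of the secondary outcomes and covariates, write $\mathbb E_w\phi=\mathbb E\phi(S(w),X)$. Overlap gives
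$$\|\phi\|_w^2:=\mathbb E[\mathbb 1\{W=w\}\phi(S,X)^2]=\mathbb E_w(\rho_w\phi^2)\ge\epsilon\,\mathbb E_w\phi^2.\tag{1}$$
Let $\mu_{w,A}=\mathbb E(Y\mid W=w,S_A,X)$. By validity and overlap,
$$\mathbb E_w\mu_{w,A}=\tau_w\qquad\text{for all }A\supseteq A^\circ.\tag{2}$$
For $k\ge1$, define the *anchor*
$$B_w\in\arg\max_{A\subseteq[K]}\big\{\|\mu_{w,A}\|_w^2-|A|/k\big\}.\tag{3}$$
It depends only on $P_O$ and has at most $k$ elements. It need not be valid, or even intersect $A^\circ$. Its useful property is that adding any $2s$ outcomes changes the regression by $O(s/k)$ in mean square.

List the sets of size at most $s$ as $A_1,\dots,A_N$, and put
$$h_w=\mu_{w,B_w},\qquad F_{w,\nu\nu'}=\mu_{w,B_w\cup A_\nu\cup A_{\nu'}}.\tag{4}$$

### 4.2 The experiment and treatment effect estimation

Consider the matrix with entries $\mathbb E_w(F_{w,\nu\nu'}-h_w)$. By (2), its row and column indexed by $A^\circ$ are constant and equal to $\tau_w-\mathbb E_wh_w$. Hence
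$$\tau_w=\mathbb E_wh_w+\min_\nu\max_{\nu'}\mathbb E_w(F_{w,\nu\nu'}-h_w).$$
The first term needs only $k$ measurements per unit. The second needs all $K$, but it involves functions of small variance and so needs few units.

**Algorithm 1 (AnchoredESC).** Set $J=4\vee\lceil\log_2N\rceil$. For each arm $w$:

1. *Pilot sample.* Assign $w$ to $n_P=\lfloor b/(4K)\rfloor$ units and measure all outcomes.
2. Form $J$ disjoint blocks of $\lfloor n_P/J\rfloor$ pilot units. Let $\hat\Delta_{\nu\nu'}$ be the median of the block averages of $F_{w,\nu\nu'}-h_w$. If $n_P<J$, set $\hat\Delta_{\nu\nu'}=0$.
3. *Main sample.* Assign $w$ to $n_M=\lfloor b/(4k)\rfloor$ new units and measure the anchor. Let $\bar h_w$ be the average of $h_w$.
4. Set $\hat\tau_w=\bar h_w+\min_\nu\max_{\nu'}\hat\Delta_{\nu\nu'}$.

Return $\hat\tau=\hat\tau_1-\hat\tau_0$, or $0$ if $b<16s$.

The mean squared error is at most of order $k/b+(s/k)(1\wedge KJ/b)$. We balance the two terms with
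$$k=\sqrt{s\,(b\wedge KJ)}.\tag{5}$$

**Remark 1.** The pilot receives up to half the budget and enters the estimate. It does not influence the main sample, so both can be collected at once. For Algorithm 1, exact maximization in (3) is unnecessary. One may start from the empty set and add at most $2s$ outcomes at a time while the objective increases, which takes $K^{O(s)}$ regressions.

### 4.3 Using a finite observational sample

Suppose now that only $n$ independent draws from $P_O$ are available. Let $(A_\nu,\mathcal V_\nu)$, $\nu\in[N]$, be a known list of selection models. Here $|A_\nu|\le s$, and $\mathcal V_\nu$ is a vector space of dimension at most $d$ of measurable functions of $(S_{A_\nu},X)$.

Fix $w$ and let $\langle f,f'\rangle_n=n^{-1}\sum_{i:W_i=w}f_if_i'$. For $I\subseteq[N]$, put $\mathcal V_I=\sum_{\nu\in I}\mathcal V_\nu$ and
$$\mathcal C_I=\big\{(f_i)_{i:W_i=w}:\ |f_i|\le1,\ \ \langle Y-f,v\rangle_n=0\ \text{ for all }v\in\mathcal V_I\big\}.$$
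This polytope contains the vector of outcomes. By the Karush–Kuhn–Tucker conditions, its minimum-norm point is the vector of sample values of a function $F_I=(-1)\vee(u_I\wedge1)$ with $u_I\in\mathcal V_I$. If $u_I$ is not unique, take the choice with the smallest coefficient norm in a fixed basis.

For an integer $T\ge1$, let $\hat I$ maximize $\|F_I\|_n^2-|I|/T$. Run Algorithm 1 with
$$k=sT,\qquad B_w=\bigcup_{\nu\in\hat I}A_\nu,\qquad h_w=F_{\hat I},\qquad F_{w,\nu\nu'}=F_{\hat I\cup\{\nu,\nu'\}}.\tag{6}$$

## 5 Theoretical results

### 5.1 The minimax rate

Write
$$\Psi(L)=\min\Big\{1,\sqrt{\frac sb},\frac{s\sqrt{KL}}b\Big\},\qquad \ell=\log(1+K/s^2),\qquad\bar\ell=\log(eK/s).$$

**Theorem 1 (Square-root law).** *Let $1\le s\le K$ and $b\ge1$.*

*(i) Under Assumption 1, Algorithm 1 with (3)–(5) has mean squared error at most $C\Psi(\bar\ell)$. Moreover, $\mathcal R\le CK/b$.*

*(ii) For fixed $K$ and $s$, $\ \limsup_{b\to\infty}b\,\mathcal R\le Cs\sqrt{K\ell}$.*

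*(iii) If $s\ge2$, then $\mathcal R\ge c\Psi(\ell)$. For every $s\ge1$, the minimax risk is at least $c\Psi(1/s)$ even when the secondary outcomes are binary.*

*Consequently, for $s\ge2$ we have $\mathcal R\asymp\Psi(\ell)$ in each of these cases:*

- *$s\le K^{1/2-\gamma}$ and $b$ is arbitrary, with constants that also depend on $\gamma>0$;*
- *$s\ge\sqrt K$ and $b$ is arbitrary;*
- *$s$ is arbitrary and $b\ge b_0(K,\epsilon)$.*

For small cores there are two regimes. Below a budget of order $sK\log K$, the root mean squared error decreases as $(s/b)^{1/4}$ and does not depend on $K$. Above it, the error decreases as $b^{-1/2}$. All the upper bounds use designs fixed before the experiment starts, so sequential adaptation cannot improve the order in the three cases listed.

**Corollary 1 (Confidence intervals).** *Let $s\ge2$ and $0<\alpha<1/4$. The interval $\hat\tau\pm\sqrt{C\Psi(\bar\ell)/\alpha}$ has coverage at least $1-\alpha$ under Assumption 1. Under any design, an interval with this guarantee has expected length at least $c(1-4\alpha)\sqrt{\Psi(\ell)}$ at some population that has no confounding.*

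### 5.2 Guarantees with a finite observational sample

**Assumption 2.** The set $[K]$ is valid. For each $w$, $\rho_w\ge\epsilon$ and $1/\rho_w\in\mathcal V_\nu$ for some unknown $\nu\in[N]$.

With discrete outcomes and covariates, $\mathcal V_\nu$ can contain all functions of $(S_{A_\nu},X)$. The last condition then says only that selection depends on at most $s$ outcomes. The outcome regression is unrestricted.

**Theorem 2.** *Let Assumption 2 hold, $b\ge16s$, $1\le T\le b/(4s)$ and $\Lambda=d\log(en)+J$. Algorithm 1 with (6) satisfies*
$$\mathbb E(\hat\tau-\tau)^2\le C\Big\{\frac{sT}b+\frac1T\Big(1\wedge\frac{KJ}b\Big)+\frac{T\Lambda}n\Big\}.$$
*If $n\ge b\Lambda/s$ and $\log N\le2s\bar\ell$, the choice $T=\lfloor\sqrt{(b\wedge KJ)/s}\rfloor$ gives risk at most $C\Psi(\bar\ell)$. For $s\ge2$, there is such a list, with $d=2$, for which every design and estimator has worst-case risk at least $c\Psi(\ell)$ for every $n$.*

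In the regime $n\asymp b$ of Anonymous (2026), with $s$ and $d$ fixed, the same $T$ loses at most a factor of order $\log(nK)$.

### 5.3 When the gain is lost

**Theorem 3.**

*(i) Fix $K$ and $s\ge1$. Suppose that a design makes $o(b)$ measurements in a pilot, selects a set $\hat A$, and measures $\hat A$ on every unit of a fresh main sample. For any selection rule, assignment rule and estimator, the worst-case risk under Assumption 1 satisfies*
$$\liminf_{b\to\infty}\ b\,\sup_P\mathbb E(\hat\tau-\tau)^2\ge cK.$$

*(ii) Let $K\ge2$ and $s\ge 1$. If Assumption 1(ii) is weakened to require only that $A^\circ$ and $[K]$ be valid, the minimax risk is of order $1\wedge K/b$.*

Part (i) covers the two-stage architecture of Anonymous (2026), even if pilot data are reused for estimation. It does not conflict with that paper, where validity is known. Part (ii) shows that the mere existence of a small valid set saves nothing.

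## 6 Discussion

An experimenter who does not know which outcomes account for selection need neither measure everything on everyone nor identify the right outcomes. It suffices to measure a predictive set on many units and all outcomes on a few.

Three questions remain. *First*, our bounds can differ by a factor of order up to $\sqrt{\log K}$ when $s=1$, and at intermediate budgets when $s=K^{1/2-o(1)}$. *Second*, the full lower bound uses outcomes with many levels. For binary outcomes, we obtain the $\sqrt K$ law but not the additional factor $\sqrt{s\ell}$. *Third*, the design needs an upper bound on $s$, and its computation is exponential in $s$.

# Appendix

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## A Proofs of the upper bounds

It suffices to bound the error in each arm. We fix $w$ and omit it from $\mu$, $B$, $h$ and $F$.

### A.1 Proof of Theorem 1(i)

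**Lemma A.1.** *The anchor (3) satisfies $|B|\le k$ and $\mathbb E_w(\mu_{B\cup A}-\mu_B)^2\le|A|/(\epsilon k)$ for all $A\subseteq[K]$.*

*Proof.* Comparing $B$ with the empty set gives $|B|/k\le\|\mu_B\|_w^2\le1$. By the tower property, $\mu_B$ is an orthogonal projection of $\mu_{B\cup A}$ for the norm $\|\cdot\|_w$. Comparing $B$ with $B\cup A$ therefore gives
$$\|\mu_{B\cup A}-\mu_B\|_w^2=\|\mu_{B\cup A}\|_w^2-\|\mu_B\|_w^2\le|A|/k.$$
Now apply (1). ∎

**Lemma A.2.** *Let $1\le k\le b/4$, and let $h$ and $F_{\nu\nu'}=F_{\nu'\nu}$ be fixed functions with values in $[-1,1]$. Suppose that $h$ uses at most $k$ secondary outcomes and that, for some $\nu_0$ and all $\nu$,*
$$\mathbb E_w(F_{\nu_0\nu}-h)^2\le\sigma^2,\qquad|\mathbb E_wF_{\nu_0\nu}-\tau_w|\le\beta.$$
*Then steps 1–4 of Algorithm 1 give $\mathbb E(\hat\tau_w-\tau_w)^2\le C\{k/b+\sigma^2(1\wedge KJ/b)+\beta^2\}$.*

*Proof.* The variance of $\bar h$ is at most $1/n_M\le8k/b$. Let $R=\max_\nu|\hat\Delta_{\nu_0\nu}-\mathbb E_w(F_{\nu_0\nu}-h)|$. By symmetry,
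$$\min_\nu\hat\Delta_{\nu_0\nu}\le\min_\nu\max_{\nu'}\hat\Delta_{\nu\nu'}\le\max_{\nu}\hat\Delta_{\nu_0\nu}.$$
So the middle term is within $R+\beta$ of $\tau_w-\mathbb E_wh$, and it remains to bound $\mathbb ER^2$.

If $n_P<J$, then $R\le\sigma$ and $b<4KJ$, which suffices. Otherwise each block has size $m_0\ge b/(8KJ)$. For $u\ge4$, a block average errs by more than $u\sigma/\sqrt{m_0}$ with probability at most $u^{-2}$. The median does so only if at least $J/2$ blocks do, which has probability at most $2^Ju^{-J}$. Since $N\le2^J$ and $J\ge4$,
$$\mathbb P(R>u\sigma/\sqrt{m_0})\le(4/u)^J\le(4/u)^4.$$
Integration gives $\mathbb ER^2\le32\sigma^2/m_0\le256\sigma^2KJ/b$, and here $KJ/b\le1$. ∎

*Proof of Theorem 1(i).* If $b<16s$, then $\Psi(\bar\ell)\ge1/16$ and the estimate $0$ suffices. Otherwise (5) gives $1\le k\le b/4$. By (2) and Lemma A.1, Lemma A.2 applies with $A_{\nu_0}=A^\circ$, $\beta=0$ and $\sigma^2=2s/(\epsilon k)$. The risk is thus at most $Ck/b$. Since $N\le(eK/s)^s$, we have $J\le Cs\bar\ell$ and $k/b\le C\Psi(\bar\ell)$.

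For the bound $CK/b$, measure everything on $\lfloor b/(2K)\rfloor$ units per arm and average $\mu_{[K]}$. If $b<2K$, return $0$. ∎

### A.2 Proof of Theorem 1(ii)

If $s\ge\sqrt K$, then $s\sqrt{K\ell}\asymp K$ and part (i) suffices. Assume $s<\sqrt K$ and set
$$L=\log(eK/s^2)\in[1,3\ell],\qquad k=s\sqrt{KL},\qquad v=\frac1{\epsilon k},\qquad\kappa=\sqrt{32vL}.$$
We keep the design but replace the correction term by the value of a game. The errors that the two players can exploit then cancel on average.

For $z=(z_A)_{A\subseteq[K]}$, define
$$\operatorname{val}(z)=\max_\pi\min_{\pi'}\ \mathbb E_{A\sim\pi,\,A'\sim\pi'}\{z_{A\cup A'}-\kappa|A|+\kappa|A'|\},$$
where $\pi$ and $\pi'$ are distributions on all subsets of $[K]$. This function is 1-Lipschitz in the maximum norm and commutes with adding a constant. By the minimax theorem, $\operatorname{val}(-z)=-\operatorname{val}(z)$.

**Lemma A.3.** *(a) If $z^\circ_A=z_{A\cup A^\circ}$, then $|\operatorname{val}(z)-\operatorname{val}(z^\circ)|\le\kappa s$.*

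*(b) If $\zeta$ is a centered Gaussian vector with $\operatorname{Var}\zeta_A\le v(|A|+s)$, then $\mathbb E\operatorname{val}(\zeta)^2\le4vs^2$.*

*Proof.* (a) In the game $z$, the maximizer can draw $A$ from an optimal strategy for $z^\circ$ and play $A\cup A^\circ$. This secures $\operatorname{val}(z^\circ)-\kappa s$. Applying the same argument to $-z$ gives the other inequality.

(b) Let $\Gamma(z)=\max_A\{|z_A|-\kappa|A|/4\}$. Playing each of the optimal strategies $\pi,\pi'$ against the empty set gives
$$\mathbb E_\pi(z_A-\kappa|A|)\ge\operatorname{val}(z)\ge\mathbb E_{\pi'}(z_{A'}+\kappa|A'|).$$
Substituting $|z_A|\le\Gamma(z)+\kappa|A|/4$ yields
$$\mathbb E_\pi|A|+\mathbb E_{\pi'}|A'|\le3\Gamma(z)/\kappa.\tag{A.1}$$

Write $\zeta_A=\langle\sigma_A,G\rangle$ with $G$ standard Gaussian, so that $|\sigma_A|^2\le v(|A|+s)$. Put $f(G)=\operatorname{val}(\zeta)$. Take two points $G,\tilde G$ with images $\zeta,\tilde\zeta$. Let $\tilde\pi$ be optimal for the maximizer at $\tilde\zeta$, and let $\pi'$ be optimal for the minimizer at $\zeta$. By (A.1),
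$$f(\tilde G)-f(G)\le\mathbb E_{\tilde\pi,\pi'}\langle\sigma_{A\cup A'},\tilde G-G\rangle\le|\tilde G-G|\sqrt{v\{s+3\Gamma(\tilde\zeta)/\kappa+3\Gamma(\zeta)/\kappa\}}.$$
Hence $|\nabla f|^2\le v\{s+6\Gamma(\zeta)/\kappa\}$ almost everywhere. The function $f$ is Lipschitz and odd, so it has mean zero. The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, gives
$$\mathbb Ef^2\le v\{s+6\,\mathbb E\Gamma(\zeta)/\kappa\}.$$

Take $\lambda=\kappa/(4v)$, so that $\lambda^2v/2=L$ and $\lambda\kappa=8L$. By Jensen's inequality,
$$\lambda\,\mathbb E\Gamma(\zeta)\le\log\sum_A2e^{L(|A|+s)-2L|A|}\le\log2+Ls+Ke^{-L}\le3Ls^2.$$
Thus $\mathbb E\Gamma(\zeta)/\kappa\le3s^2/8$, which proves (b). ∎

*Proof of Theorem 1(ii).* Let $z_A$ be $\sqrt{n_P}$ times the pilot average of $\mu_{B\cup A}-\mu_B$. Use the estimator $\hat\tau_w=\bar h+\operatorname{val}(z)/\sqrt{n_P}$.

Put $\Delta=\tau_w-\mathbb E_wh$. By (2), $z^\circ_A=\sqrt{n_P}\,\Delta+\xi_A$, where $\xi$ is a normalized sum of i.i.d. centered vectors with entries bounded by 4. Lemma A.1 gives $\operatorname{Var}\xi_A\le v(|A|+s)$, and Lemma A.3(a) gives
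$$|\operatorname{val}(z)-\sqrt{n_P}\,\Delta|\le\kappa s+|\operatorname{val}(\xi)|.$$

Take any sequence of populations with $b\to\infty$. Since $K$ is fixed, every subsequence has a further subsequence on which the covariance matrix of $\xi$ converges. Along it, Lindeberg's theorem shows that $\xi$ converges in law to a Gaussian vector as in Lemma A.3(b). Also $|\operatorname{val}(\xi)|\le\max_A|\xi_A|$, whose fourth moment stays bounded. Therefore
$$\limsup_{b\to\infty}\ \sup_P\ \mathbb E\operatorname{val}(\xi)^2\le4vs^2.$$
Since $b/n_P\to4K$,
$$\limsup_{b\to\infty}b\,\mathcal R\le C\{k+K(\kappa^2+v)s^2\}\le Cs\sqrt{K\ell}.\qquad∎$$

### A.3 Proof of the upper bound in Theorem 2

Comparing $\hat I$ with the empty set gives $|\hat I|\le T$, so $h$ uses at most $sT$ outcomes. On the sample, $F_{\nu\nu'}$ lies in the convex set $\mathcal C_{\hat I}$, whose minimum-norm point is $h$. Hence
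$$\|F_{\nu\nu'}-h\|_n^2\le\|F_{\nu\nu'}\|_n^2-\|h\|_n^2\le2/T.\tag{A.2}$$
Since $[K]$ is valid, every fixed bounded $F$ satisfies
$$\tau_w-\mathbb E_wF=\mathbb E[\mathbb 1\{W=w\}(Y-F)/\rho_w].\tag{A.3}$$
Choose $\nu_0$ with $1/\rho_w\in\mathcal V_{\nu_0}$. For $F=F_{\nu_0\nu}$, the sample version of the right side of (A.3) is zero by construction.

The functions $h$ and $F_{\nu\nu'}$ belong to $\mathcal G=\{(-1)\vee(u\wedge1):u\in\mathcal V_I,\ |I|\le T+2\}$. This is a union of at most $(N+1)^{T+2}$ VC-subgraph classes of index at most $d(T+2)+2$. Under any probability measure, its $L_2$ covering number at radius $\eta\le1$ therefore satisfies
$$\log\mathcal N(\eta)\le CT\{d\log(e/\eta)+J\}$$
(van der Vaart & Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7). The same bound, with another constant, holds for
$$\mathcal F_1=\{\epsilon\mathbb 1\{W=w\}(Y-F)/\rho_w:F\in\mathcal G\},\qquad\mathcal F_2=\{\mathbb 1\{W=w\}(F-F'):F,F'\in\mathcal G\}.$$
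Both classes are bounded by 2. With $P_n$ the empirical measure, let
$$\xi_1=\sup_{f\in\mathcal F_1}|(P_n-P_O)f|,\qquad\xi_2=\sup_{f\in\mathcal F_2}\big(\|f\|_{L_2(P_O)}-2\|f\|_{L_2(P_n)}\big)_+.$$
For classes bounded by 2 with uniform covering numbers $\mathcal N$, Theorems 9.1 and 11.2 of Györfi et al. (2002) give $\mathbb P(\xi_j>\eta)\le8\,\mathcal N(\eta/24)e^{-cn\eta^2}$. Integration yields $\mathbb E\xi_j^2\le CT\Lambda/n$.

Condition on the observational sample. By (1), (A.2) and (A.3), Lemma A.2 applies with $\beta=\xi_1/\epsilon$ and $\sigma^2=(2\sqrt{2/T}+\xi_2)^2/\epsilon$. Taking expectations proves the displayed bound. If $n\ge b\Lambda/s$, its third term is at most its first, and the stated $T$ balances the first two. ∎

## B Proofs of the lower bounds

The *transcript* consists of the design's random seed and all its observations. We use Le Cam's inequality in the following form. Suppose that two mixtures of populations share $P_O$, have constant effects differing by $\Delta$, and give transcript laws at total variation distance $\vartheta$. Then the worst-case risk is at least
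$$\Delta^2(1-\vartheta)/8.\tag{B.1}$$

### B.1 Construction of the hard populations

Let $Q$ be a law for $(S,Y)$, and let $g=g(S)\in[3/4,5/4]$ be a density relative to $Q$. Define a population $P[g]$ as follows:

- $X$, $S(0)$ and $Y(0)$ are identically zero, and $\mathbb P(W=1)=1/2$.
- The pair $(S(1),Y(1))$ has law $Q$ given $W=1$, and law $(2g-1)Q$ given $W=0$.

Then $P_O$ does not depend on $g$, the pair $(S(1),Y(1))$ has marginal law $gQ$, and
$$\tau=\mathbb E_Q(gY),\qquad\mathbb P\{W=1\mid S(1),Y(1)\}=\frac1{2g}\ge\frac25.$$
If $g$ depends on at most $s$ coordinates, Assumption 1 holds with those coordinates as the core.

Put $M=\lfloor K/s\rfloor$ and $K'=Ms\ge K/2$. A *$(D,T)$-system* is a family $\mathcal H$ of $DM$ subsets of $[K']$ of size $s$, called edges, with repetitions allowed and with two properties. Each point lies in exactly $D$ edges, and any $r\le T$ edges cover at least $rs/4$ points. If a set $A$ contains $r$ edges of such a system, then
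$$r\wedge T\le4|A|/s.\tag{B.2}$$

**Lemma B.1.** *Let $D$ and $T$ be positive integers. A $(D,T)$-system exists if $D=1$, or if $s\ge2$ and $D\le\frac13(M/T)^{s/4}$.*

*Proof.* For $D=1$, use a partition. Otherwise take $D$ independent, uniformly random ordered partitions of $[K']$ into blocks of size $s$.

Fix $r\le T$ and let $q=r/(4M)\le1/4$. There are at most $(eD/4q)^r$ choices of $r$ edges, and at most $(e/q)^{rs/4}$ sets of size $\lfloor rs/4\rfloor$. The chosen edges lie in a given such set with probability at most $q^{rs}$, because each partition samples points without replacement. Since $s-1-s/4\ge s/4$, the product of these three bounds is at most
$$\{D(eq)^{s/4}\}^r\le\{D(T/M)^{s/4}\}^r\le3^{-r}.$$
The sum over $r$ is less than one, so some realization has the covering property. ∎

Fix a $(D,T)$-system and let $\delta=1/(2\sqrt T)$. Define $Q$ in three steps.

1. Draw a uniform sign $Y$. Given $Y$, draw independent signs $Z_a$, $a\in\mathcal H$, with mean $\delta Y$.
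2. Independently for each edge $a$, draw *shares* $(U_{a,j})_{j\in a}$ uniformly among sign vectors with product $Z_a$.
3. For $j\le K'$, let $S_j$ encode $(U_{a,j})_{a\ni j}$ as a real number. Set $S_j=0$ for $j>K'$.

Thus $Z_a$ is a function of $S_a$, and the secondary outcomes are binary when $D=1$. For $0<t\le1/4$, put $P_0=P[1]$ and $P_a=P[1+tZ_a]$. These populations satisfy Assumption 1, and
$$\tau(P_0)=0,\qquad\tau(P_a)=t\delta.$$
Let $\mathbb P_0$ and $\mathbb P_a$ be their transcript laws, and let $\bar{\mathbb P}$ be the average of the $\mathbb P_a$.

We compare $\mathbb P_0$ with $\bar{\mathbb P}$ through an auxiliary law $\mathbb P_\dagger$, under which treated units are drawn from $(1+t\delta Y)Q$. This law shifts $Y$ as $P_a$ does, but singles out no edge. Lemma B.2 shows that the shift in $Y$ is hard to detect, and Lemma B.3 shows that the special edge is hard to detect.

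### B.2 Indistinguishability under adaptive designs

Control units carry no information. Number the treated units $1,\dots,b$ in order of first measurement, adding unused units if needed. An edge is *completed* on a unit when the last of its outcomes is measured.

Under all the laws above, a share observed before completion is a uniform sign, independent of the past and of all values $Y_i$ and $Z_{i,a}$. The final share is determined by the earlier ones and $Z_{i,a}$. We absorb the uniform signs into the seed. The observations are then just the values $Z_{i,a}$, revealed one at a time as edges are completed.

**Lemma B.2.** *If $t^2\le sT^2/(16b)$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_\dagger)\le1/4$.*

*Proof.* Under $\mathbb P_0$, the $Y_i$ are independent given the transcript, because the likelihood factors over units. Their posterior means are
$$\theta_i=\tanh\Big\{\operatorname{artanh}(\delta)\sum_{a\text{ completed on }i}Z_{i,a}\Big\}.$$
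Hence $d\mathbb P_\dagger/d\mathbb P_0=\prod_i(1+t\delta\theta_i)$.

As values are revealed, the posterior mean of $Y_i$ is a martingale starting at zero. It moves only when a value from unit $i$ is revealed, and then by at most $\operatorname{artanh}\delta\le T^{-1/2}$. Let $r_i$ be the number of edges completed on unit $i$, and let $b_i$ be its number of measurements. Stop the martingale at the $T$-th value from unit $i$. Orthogonality of its increments and (B.2) give
$$\mathbb E_0\theta_i^2\le\frac{\mathbb E_0(r_i\wedge T)}T+\mathbb P_0(r_i>T)\le\frac{2\,\mathbb E_0(r_i\wedge T)}T\le\frac{8\,\mathbb E_0b_i}{sT},$$
where $\mathbb E_0$ here denotes expectation under $\mathbb P_0$.

Now use $\mathbb E_0\theta_i=0$, $\sum_ib_i\le b$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. They give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\dagger)\le t^2\delta^2\,\frac{8b}{sT}=\frac{2t^2b}{sT^2}\le\frac18.$$
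Pinsker's inequality completes the proof. ∎

**Lemma B.3.** *If $t^2\le K\log(1+D/64)/(64b)$, then $\mathrm{TV}(\bar{\mathbb P},\mathbb P_\dagger)\le1/4$.*

*Proof.* The seed and $Y_1,\dots,Y_b$ have the same law under $\mathbb P_\dagger$ and every $\mathbb P_a$. It suffices to prove the bound conditionally on them.

Given $Y_i=y$, the values of unit $i$ are independent with law $q_y(z)=(1+\delta yz)/2$. The only exception is that, under $\mathbb P_a$, the value $Z_{i,a}$ has law $p_y(z)=q_y(z)(1+tz)/(1+t\delta y)$. Direct calculation gives
$$\chi^2(p_y\|q_y)=\frac{t^2(1-\delta^2)}{(1+t\delta y)^2}\le2t^2.$$

Generate the observations from independent sequences, one for each pair $(a,y)$. Whenever $a$ is completed on a unit with $Y_i=y$, read the next entry of sequence $(a,y)$. Under $\mathbb P_\dagger$, every entry has law $q_y$. Under $\mathbb P_a$, the entries of the two sequences of edge $a$ have law $p_y$.

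Let $m=\lfloor8b/K'\rfloor\le16b/K$. Define a truncated law $\mathbb P'_a$ under which only the first $m$ entries of those two sequences have law $p_y$, and all other entries have law $q_y$.

*The truncated mixtures are close to $\mathbb P_\dagger$.* On the space of sequences, the likelihood ratios $d\mathbb P'_a/d\mathbb P_\dagger$ are independent across $a$ under $\mathbb P_\dagger$. Each has mean one and variance at most
$$(1+2t^2)^{2m}-1\le e^{64t^2b/K}-1\le D/64.$$
For $j\in[K']$, put $\mathbb M_j=D^{-1}\sum_{a\ni j}\mathbb P'_a$. Then $\chi^2(\mathbb M_j\|\mathbb P_\dagger)\le1/64$, so
$$\mathrm{TV}(\mathbb M_j,\mathbb P_\dagger)\le1/16.\tag{B.3}$$
The average of all the $\mathbb P'_a$ equals the average of the $\mathbb M_j$. It is therefore also within $1/16$ of $\mathbb P_\dagger$.

*Truncation rarely matters.* Let $H$ be the set of outcomes measured on more than $m$ treated units. Always $|H|\le b/(m+1)\le K'/8$. If $a\not\subseteq H$, then $a$ is completed at most $m$ times. Every such transcript has the same probability under $\mathbb P_a$ and $\mathbb P'_a$. As laws of the transcript, they therefore satisfy
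$$\mathrm{TV}(\mathbb P_a,\mathbb P'_a)\le\mathbb P'_a(a\subseteq H)\le\frac1s\sum_{j\in a}\mathbb P'_a(j\in H).$$
By (B.3), the average of the right side over the $DM$ edges is
$$\frac1{K'}\sum_{j\le K'}\mathbb M_j(j\in H)\le\frac{\mathbb E_\dagger|H|}{K'}+\frac1{16}\le\frac3{16}.$$
Adding the two bounds gives $1/4$. ∎

### B.3 Proofs of Theorem 1(iii), Corollary 1 and the lower bound in Theorem 2

Take the largest $t\le1/4$ allowed by both lemmas. Then $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/2$. Concavity gives $\log(1+D/64)\ge\log(1+D)/64$, so (B.1) yields
$$\mathcal R\ge\frac{t^2\delta^2}{16}\ge c\min\Big\{\frac1T,\ \frac{sT}b,\ \frac{K\log(1+D)}{bT}\Big\}.\tag{B.4}$$

*Binary outcomes.* Taking $D=1$ and $T=\lceil\sqrt{(b\wedge K)/s}\rceil$ in (B.4) gives $c\Psi(1/s)$.

*General outcomes, $s\ge2$.* Let $T^*=b\Psi(\ell)/s$, so that $T^*\le\sqrt{b/s}\wedge\sqrt{K\ell}$. If $T^*<18$, then $\Psi(\ell)\le1\wedge18s/b$, and $T=D=1$ suffices.

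Otherwise take $T=\lfloor T^*/18\rfloor$ and put $x=K/s^2$. Since $M\ge K/(2s)$ and $\log(1+x)\le x/\sqrt{1+x}$,
$$M/T\ge9\sqrt{x/\ell}\ge9(1+x)^{1/4}=9e^{\ell/4}.$$
As $9^{s/4}\ge3$, Lemma B.1 permits $D=\lfloor e^{s\ell/16}\rfloor$, and then $\log(1+D)\ge s\ell/16$. The three terms in (B.4) are at least $\sqrt{s/b}$, $\Psi(\ell)/36$ and $s\sqrt{K\ell}/b$, respectively. This proves Theorem 1(iii).

The last assertion of Theorem 1 follows from (i)–(iii). Indeed, $\ell\ge2\gamma\log K$ when $s\le K^{1/2-\gamma}$, and $s\sqrt{K\ell}\asymp K$ when $s\ge\sqrt K$. ∎

*Corollary 1.* Coverage follows from Theorem 1(i) and Markov's inequality. Conversely, consider any interval with coverage $1-\alpha$. Under $\mathbb P_0$, it contains $0$ with probability at least $1-\alpha$, and it contains $t\delta$ with probability at least $1/2-\alpha$. Its expected length is thus at least $(1/2-2\alpha)t\delta$. We showed that $t^2\delta^2\ge c\Psi(\ell)$, and $P_0$ has no confounding. ∎

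*Theorem 2.* The populations above satisfy Assumption 2 for the list $(a,\operatorname{span}\{1,Z_a\})_{a\in\mathcal H}$. This list has $d=2$ and $\log N\le s\ell/16+\log(K/s)\le2s\bar\ell$. The observational sample has the same law under all these populations, so it can be absorbed into the seed. ∎

### B.4 Proof of Theorem 3

*Part (i).* Use the construction with $s=D=1$, $T=K$ and $t^2=K^2/(16b)$, for large $b$. Edges are single outcomes, and $u:=t\delta$ satisfies $u^2=K/(64b)$.

Modify the control arm so that $Y(0)=S_1(0)=V$, a sign. Under $P_0$ and $P_a$, let $V$ be uniform and independent of everything else. Define a further population $P_*$ like $P_0$, except that $V$ has mean $2u$ given $W=1$. It has the same $P_O$, satisfies Assumption 1 with core $\{1\}$, and has effect $-u$.

A unit's measurable outcomes have KL divergence $O(1/b)$ from their law under $P_0$. Thus the pilot has total divergence $o(1)$. At a cost of $o(1)$ in total variation, we may draw it from $P_0$ under every population and treat it as part of the seed. Given the seed, there are two cases.

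- If $|\hat A|\le K/4$, then $\mathbb P_a=\mathbb P_\dagger$ for every edge $a$ outside $\hat A$. Together with Lemma B.2, this gives $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/2$.
- If $|\hat A|>K/4$, the main sample has at most $4b/K$ units. Then $\mathrm{KL}(\mathbb P_*\|\mathbb P_0)\le4bu^2/K=1/16$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_*)\le1/2$.

One case has probability at least $1/2$, and the corresponding unconditional distance is at most $3/4+o(1)$. In both comparisons the effects differ by $u$. Now (B.1) proves the claim.

*Part (ii).* Measuring everything gives the upper bound. For the lower bound, let $S$ be uniform on $\{-1,1\}^K$ under $Q$, and put $Z=\prod_{j\ge2}S_j$. Let $Y$ be a sign with $\mathbb E_Q(Y\mid S)=(S_1+Z)/2$. For $t\le1/8$, compare $P[g_1]$ and $P[g_0]$, where
$$g_1=1+tS_1,\qquad g_0=1+t(S_1-Z).$$
The set $[K]$ is valid in both. The set $\{1\}$ is valid under $g_1$. The empty set is valid under $g_0$, because $\mathbb E_Q(g_0\mid Y)=1$ by the symmetry between $S_1$ and $Z$. The effects are $t/2$ and $0$.

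Reveal $S_1$ for free; it has the same law in both populations. The other coordinates of a unit appear as uniform signs until the last one is measured. That measurement reveals $Z$, whose conditional mean is $0$ under $g_1$ and $-t/(1+tS_1)$ under $g_0$. This happens at most $b/(K-1)$ times. By the chain rule, the KL divergence of the transcript under $g_0$ from that under $g_1$ is at most $2t^2b/(K-1)$. Taking $t^2=\min\{1/64,(K-1)/(16b)\}$ and applying Pinsker's inequality and (B.1) completes the proof. ∎
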